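\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\title{\bf \large The depth needed for universal approximation on Euclidean spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many hidden layers guarantee that networks of arbitrary width are universal approximators in $L^p(\RR^n)$, $n\ge2$. We prove that $\ell\ge2$ hidden layers suffice for every monotone sigmoid of H\"older smoothness $s\ge1$ if and only if $ps^{\ell-1}\ge n$. In $L^1(\RR^n)$, they suffice for every convex activation function asymptotic to ReLU if and only if $2^{\ell+1}-2\ge n$. Thus the depth 3 theorem of Wang and Qu extends from ReLU to this class exactly in dimensions $n\le6$. Each class contains one activation function whose networks express no nonzero function of the space at any depth below the threshold. Consequently, the jump from expressing nothing to approximating everything can occur at any prescribed depth from 3 on, and for some strictly increasing $C^1$ sigmoid it never occurs. Lastly, with skip connections, the threshold for monotone sigmoids in $L^1(\RR^n)$ is exactly $n$ hidden layers.
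\end{abstract}

\section{Introduction}
On a compact domain, universality does not depend on depth. One hidden layer is enough for every continuous sigmoid \cite{Cybenko}, and indeed for every continuous nonpolynomial activation function \cite{LLPS}, \cite{Pinkus}. Wang and Qu \cite{WQ} showed that the whole Euclidean space behaves differently. For $n\ge2$, shallow networks with a sigmoid or a common ReLU-like activation function express no nonzero function in $L^p(\RR^n)$, whereas ReLU networks with two hidden layers are dense there. A single extra layer thus turns the zero space into a dense one.

We ask whether this jump has to take place at the second hidden layer. It does for the usual activation functions (Example \ref{usual}), but not in general, and we find the latest layer at which it can take place. For monotone sigmoids of smoothness $s>1$ this is layer $\max\{2,1+\lceil\log_s(n/p)\rceil\}$ (Theorem \ref{mainsigmoid}). For convex functions asymptotic to ReLU and $p=1$, it is layer $\max\{2,\lceil\log_2(n+2)\rceil-1\}$ (Theorem \ref{mainrectifier}). In any fixed $L^p(\RR^n)$ with $p<n$, every layer from the second on is the place of the jump for some strictly increasing $C^1$ sigmoid, and for another such sigmoid there is no jump at all (Corollary \ref{hierarchy}). With skip connections and $p=1$, the answer for arbitrary monotone sigmoids is layer $n$ (Theorem \ref{mainskip}). The lower bounds allow all widths and all real weights. They come from a random activation function, for which we bound the rate at which any nonzero network can decay at infinity.

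The closest earlier results are the following: Heaviside networks provide localized approximation with two hidden layers but not with one \cite{CLM}; ReLU networks with $\lceil\log_2(n+1)\rceil$ hidden layers are dense in $L^p(\RR^n)$ \cite{Arora}; density in $L^p(\RR^n)$ follows once a suitably localized function is available, as it is for powers of ReLU \cite{GKNV}; the theorem of Wang and Qu holds with explicit rates \cite{Nguyen}; every ReLU network can be rewritten with two hidden layers \cite{Brunck}; for a continuous sigmoid, the closure of the networks in the uniform norm on $\RR^n$ is the same for every number $\ell\ge2$ of hidden layers \cite{Nuland}. None of these results requires a third hidden layer. The depth separations of \cite{ES}, \cite{Telgarsky}, and the hierarchy over all adjacent depths in \cite{Safran}, concern approximation with respect to a probability measure, where the shallower network succeeds once it is wide enough. In our separations no width helps. Table \ref{table} gives a summary.

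\begin{table}[h]
\caption{Least number of hidden layers giving universality for every member of a class ($n\ge2$)}
\label{table}
\begin{center}\small
\begin{tabular}{llll}
Activation functions & Function space & Hidden layers & Reference\\
\midrule
ReLU & $L^p(\RR^n)$ & $2$ & \cite{WQ}\\
Convex, asymptotic to ReLU & $L^1(\RR^n)$ & $\max\{2,\lceil\log_2(n+2)\rceil-1\}$ & This paper\\
Monotone sigmoids:\\
\quad $C^\infty$ & $L^p(\RR^n)$ & $2$ & This paper\\
\quad smoothness $s\ge1$ & $L^p(\RR^n)$, $p\ge n$ & $2$ & This paper\\
\quad smoothness $s>1$ & $L^p(\RR^n)$, $p<n$ & $1+\lceil\log_s(n/p)\rceil$ & This paper\\
\quad $C^1$ & $L^p(\RR^n)$, $p<n$ & no number suffices & This paper\\
\quad all, with skip connections & $L^1(\RR^n)$ & $n$ & This paper\\
\end{tabular}
\end{center}
\end{table}

Notations: $1\le p<\infty$ throughout, and $p'$ is the conjugate exponent; $|x|$ is the maximum norm of a vector; $I_A$ is the indicator function of $A$; $\Delta_u[\phi](t)=\phi(t+u)-\phi(t)$, and $\Delta_u^r$ is the $r$-th power of $\Delta_u$; $\PP$ and $\EE$ are probability and expectation; $C$ is a nonrandom constant that may change from line to line.

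\section{Neural networks}
\paragraph{Activation functions}
A \emph{monotone sigmoid} is a nondecreasing function $\phi:\RR\to\RR$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Integrating over $[-T,T]$ and letting $T\to\infty$, as in \cite[Lemma 3.3]{WQ}, gives
\begin{align}\label{unit}
0\le\Delta_u[\phi]\le1,\qquad \int_\RR\Delta_u[\phi](t)\,dt=u\qquad(u\ge0).
\end{align}
A \emph{convex rectifier} is a convex function $\phi$ with $\phi(t)-\ReLU(t)\to0$ as $t\to\pm\infty$, where $\ReLU(t)=\max\{t,0\}$. Examples are ReLU and $\textup{Softplus}(t)=\log(1+e^t)$.

Let $s\ge1$, and write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. We call $\phi$ \emph{$s$-smooth} if $\phi^{(k)}$ exists and is $\alpha$-H\"older on bounded intervals. Thus $1$-smooth means locally Lipschitz, and for an integer $s$ every $C^s$ function is $s$-smooth.

\paragraph{Representation spaces of neural networks}
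Let $\cS^0_n(\phi)=\cT^0_n(\phi)$ be the space of affine functions on $\RR^n$, and for $\ell\ge1$ let
\begin{align*}
\cS^\ell_n(\phi)&=\RR+\operatorname{span}\{\phi\circ F: F\in\cS^{\ell-1}_n(\phi)\},\\
\cT^\ell_n(\phi)&=\cT^{\ell-1}_n(\phi)+\operatorname{span}\{\phi\circ F: F\in\cT^{\ell-1}_n(\phi)\}.
\end{align*}
The first space consists of the functions expressed by ordinary feedforward networks with $\ell$ hidden layers, that is, with depth $\ell+1$. The second, larger space allows \emph{skip connections}: a neuron may read the input and all earlier layers. Both are vector spaces, invariant under affine changes of the input.

\paragraph{Universal approximator}
Following \cite{WQ}, we call a space $\cS$ of functions on $\RR^n$ a \emph{universal approximator} in $L^p(\RR^n)$ if $\cS\cap L^p(\RR^n)$ is dense in $L^p(\RR^n)$. At the other extreme, $\cS\cap L^p(\RR^n)=\{0\}$ means that every nonzero member of $\cS$ is at infinite distance from every target in $L^p(\RR^n)$.

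\section{Approximation capabilities}
In this section, we prove the upper bounds for sigmoids and for convex rectifiers. In both cases the first layer makes a slowly decaying bump, and each further layer speeds up its decay.

\subsection{A product theorem}
The first lemma is a variant of the theorem of Park and Sandberg \cite{Park}, which is used for the same purpose in \cite{WQ}.

\begin{lemma}\label{dilates}
Let $V$ be a closed subspace of $L^p(\RR^n)$, invariant under translations and dilations. If $V$ contains an integrable function $U$ with $\int U\ne0$, then $V=L^p(\RR^n)$.
\end{lemma}
\begin{proof}
Let $h\in L^{p'}(\RR^n)$ annihilate $V$, let $f\in C_c(\RR^n)$, and put $U_\epsilon(x)=\epsilon^{-n}U(x/\epsilon)$. By the Fubini theorem, $\int(f*U_\epsilon)h=0$. As $f*U_\epsilon\to(\int U)f$ in $L^p$, we get $\int fh=0$. Hence $h=0$.
\end{proof}

Mixed differences of an activation function approximate products on bounded sets (see, for example, \cite{RT}). We need a version of this on the whole space.

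\begin{theorem}\label{product}
Let $\phi$ be continuous, and let $J$ be a bounded open interval on which $\phi$ is not a polynomial. Let $u_1,\ldots,u_N,z\in\cS_n^{\ell-1}(\phi)$, and define
\begin{align}\label{Feb}
F_{\epsilon,b}(x)=\Delta_{\epsilon u_1(x)}\cdots\Delta_{\epsilon u_N(x)}[\phi](\epsilon z(x)+b).
\end{align}
Assume that
\begin{enumerate}
\item the $u_j$ are bounded, and $U=u_1\cdots u_N$ is integrable with $\int U\ne0$;
\item either $z=0$ or $\phi$ is Lipschitz;
\item $\int_J\|F_{\epsilon,b}\|_{L^p}\,db<\infty$ for $\epsilon=1,\frac12,\frac13,\ldots$.
\end{enumerate}
Then $\cS^\ell_n(\phi)$ is a universal approximator in $L^p(\RR^n)$.
\end{theorem}
\begin{proof}
Let $V$ be the closure of $\cS^\ell_n(\phi)\cap L^p(\RR^n)$, and let $h\in L^{p'}(\RR^n)$ annihilate $V$. Expanding the differences shows that $F_{\epsilon,b}\in\cS_n^\ell(\phi)$. So $F_{\epsilon,b}\in V$ for almost every $b\in J$.

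The $N$-th distributional derivative of $\phi$ does not vanish on $J$. Hence there is $\rho\in C_c^\infty(J)$ such that the smooth function $\Phi(t)=\int\phi(t+b)\rho(b)\,db$ has $\Phi^{(N)}(0)\ne0$. Put
\begin{align*}
H_\epsilon(x)=\epsilon^{-N}\int_JF_{\epsilon,b}(x)\rho(b)\,db
=U(x)\int_{[0,1]^N}\Phi^{(N)}\Big(\epsilon z(x)+\epsilon\sum_j\theta_ju_j(x)\Big)d\theta .
\end{align*}
By the third assumption and the Fubini theorem, $\int H_\epsilon h=0$. If $z=0$, the argument of $\Phi^{(N)}$ stays bounded. If $\phi$ is Lipschitz, $\Phi^{(N)}$ itself is bounded. In both cases $|H_\epsilon|\le C|U|$, and $H_\epsilon\to\Phi^{(N)}(0)U$ pointwise. Since $U\in L^1\cap L^\infty$, dominated convergence gives $\int Uh=0$. By the Hahn--Banach theorem $U\in V$, and Lemma \ref{dilates} applies.
\end{proof}

\subsection{Neural networks with smooth activation functions}
\begin{theorem}\label{uppersmooth}
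Let $s,a\ge1$, and let $\phi$ be $s$-smooth and not a polynomial. Suppose that $\cS_1^1(\phi)$ contains a bounded nonzero function $g$ with $\int_\RR|g|^{1/a}<\infty$. If $\ell\ge2$ and $pas^{\ell-1}\ge n$, then $\cS_n^\ell(\phi)$ is a universal approximator in $L^p(\RR^n)$.
\end{theorem}
\begin{proof}
Write $s=k+\alpha$ as before, and fix an even integer $r\ge k+1$. The difference $\Delta_u^k[\phi]$ is $u^k$ times an average of translates of $\phi^{(k)}$, and one more difference gains a factor $C|u|^\alpha$. Therefore, for $t$ and $u$ in any bounded set,
\begin{align}\label{gain}
|\Delta_u^r[\phi](t)|\le C|u|^s.
\end{align}
A continuous function whose $r$-th differences all vanish is a polynomial. So we can choose $t_0,u_0$ such that $\psi(u)=\Delta^r_u[\phi](t_0)$ satisfies $\psi(u_0)\neq0$. Note that $\psi\in\cS^1_1(\phi)$.

Let $G_1=g$ and $G_{j+1}=\psi(\lambda_jG_j)$, where the constant $\lambda_j$ is chosen so that $\lambda_jG_j$ takes the value $u_0$. By induction and (\ref{gain}), $G_j$ is a bounded, continuous, nonzero member of $\cS_1^j(\phi)$, and $|G_j|\le C|g|^{s^{j-1}}$. Put $G=G_{\ell-1}$.

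We apply Theorem \ref{product} with $z=0$ and $N=rn$, where $u_1,\ldots,u_N$ lists each of $G(x_1),\ldots,G(x_n)$ exactly $r$ times. Any sufficiently large interval serves as $J$. The product $U=\prod_iG(x_i)^r$ is continuous, nonnegative, nonzero and integrable. Fix $i$, and expand all differences in (\ref{Feb}) except the $r$ differences with step $\epsilon G(x_i)$. By (\ref{gain}), $|F_{\epsilon,b}(x)|\le C|G(x_i)|^s$ for all $b\in J$. Taking the geometric mean over $i$, we obtain
\begin{align*}
|F_{\epsilon,b}(x)|^p\le C\prod_{i=1}^n|g(x_i)|^{ps^{\ell-1}/n}.
\end{align*}
The exponent is at least $1/a$ and $g$ is bounded, so the right side is integrable.
\end{proof}

By (\ref{unit}), for a monotone sigmoid we may take $g=\Delta_1[\phi]$ and $a=1$.

\begin{corollary}\label{uppersigmoid}
Let $\phi$ be an $s$-smooth monotone sigmoid. If $\ell\ge2$ and $ps^{\ell-1}\ge n$, then $\cS_n^\ell(\phi)$ is a universal approximator in $L^p(\RR^n)$.
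\end{corollary}

\begin{example}\label{usual}
Two hidden layers suffice, for all $n$ and $p$, if $\phi$ is a $C^\infty$ monotone sigmoid, because $s$ is then arbitrary. They also suffice for \textup{ReLU}, \textup{LeakyReLU}, \textup{ELU}, \textup{Softplus}, \textup{GELU} and \textup{SiLU}, because $g=\Delta_1^2[\phi]$ decays at least exponentially and $a$ is then arbitrary.
\end{example}

\subsection{Neural networks with convex activation functions}
Let $\phi$ be a convex rectifier. We assume no smoothness. By convexity $\phi\ge\ReLU$, and $\phi'$ increases from $0$ to $1$. So $\phi$ is Lipschitz and $\mu=\phi''$ is a probability measure. Define the nonincreasing function
\begin{align*}
\omega(r)=r^{-1}\mu(\{t:|t|\ge r\}),\qquad r>0.
\end{align*}
For almost every $r$ we have $r\omega(r)=\phi'(-r)+1-\phi'(r)$, and therefore $\int_0^\infty r\omega(r)\,dr=2\phi(0)$. As $r\omega(r)$ is nonincreasing, this also gives $r^2\omega(r)\le2\phi(0)$. Hence, if $q\ge1$ and $n\le2q$,
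\begin{align}\label{omegaint}
\int_1^\infty\omega(r)^qr^{n-1}dr\le\int_1^\infty(r^2\omega(r))^{q-1}\,r\omega(r)\,dr<\infty.
\end{align}

\begin{lemma}\label{average}
Let $u,v\in[0,1]$. Then $0\le\Delta_u\Delta_v[\phi]\le1$. If $r>0$ and $|z|\ge r+|c|+2$, then
\begin{align*}
\int_1^2\Delta_u\Delta_v[\phi](\lambda z+c)\,d\lambda\le uv\,\omega(r).
\end{align*}
\end{lemma}
\begin{proof}
We have $\Delta_u\Delta_v[\phi](t)=\int K(y-t)\,d\mu(y)$, where $K=I_{[0,u]}*I_{[0,v]}$. The function $K$ takes values in $[0,1]$, vanishes outside $[0,2]$, and has integral $uv$. When $t=\lambda z+c$ with $\lambda\in[1,2]$, only points $y$ with $|y|\ge r$ contribute. For each of them, $\int_1^2K(y-\lambda z-c)\,d\lambda\le uv/|z|\le uv/r$.
\end{proof}

Thus, on average, a layer multiplies two small signals and gains a further factor $\omega$. Since only first moments are controlled, we feed it two independent random networks.

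\begin{theorem}\label{upperconvex}
Let $\phi$ be a convex rectifier. If $\ell\ge2$ and $2^{\ell+1}-2\ge n$, then $\cS_n^\ell(\phi)$ is a universal approximator in $L^p(\RR^n)$ for every $p$.
\end{theorem}
\begin{proof}
Let $\phi^{\circ k}$ be the $k$-th iterate of $\phi$. Put $Z_0(t)=t$ and
\begin{align*}
Z_k(t)=\phi^{\circ k}(t)+\phi^{\circ k}(-t)-2\phi^{\circ k}(0),\qquad k\ge1.
\end{align*}
Then $Z_k\in\cS_1^k(\phi)$ and $Z_k(0)=0$. Because $\phi^{\circ k}\ge\ReLU$, we have $Z_k(t)\ge|t|-C$ for $1\le k\le\ell$.

Fix $t_0$ in the support of $\mu$. Define positive numbers by $g_0=1$ and $g_{k+1}=\phi(t_0+g_k)-2\phi(t_0)+\phi(t_0-g_k)$. Define random functions by $G_0=1$ and
\begin{align*}
G_{k+1}(t)=\Delta_{G_{k,1}(t)}\Delta_{G_{k,2}(t)}[\phi]\big(\lambda Z_k(t)+t_0-g_k\big),
\end{align*}
where $G_{k,1},G_{k,2}$ are copies of $G_k$, $\lambda$ is uniform on $[1,2]$, and the three are independent. By induction, every realization satisfies $G_k\in\cS_1^k(\phi)$, $0\le G_k\le1$ and $G_k(0)=g_k>0$. For large $|t|$, Lemma \ref{average} gives $\EE G_{k+1}(t)\le(\EE G_k(t))^2\omega(|t|/2)$. Hence, for $k\ge1$ and large $|t|$,
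\begin{align}\label{EG}
\EE G_k(t)\le\omega(|t|/2)^{2^k-1}.
\end{align}

Now take $2n$ independent copies of $G_{\ell-1}$. For each $i$, let $u_{2i-1}(x)$ and $u_{2i}(x)$ be the values of two of them at $x_i$. Let $z(x)=\lambda\sum_iZ_{\ell-1}(x_i)$, with a new independent $\lambda$ uniform on $[1,2]$. Let $J$ be a bounded open interval on which $\phi$ is not a polynomial. We check that the assumptions of Theorem \ref{product} hold almost surely. The second holds because $\phi$ is Lipschitz.

The product $U$ is continuous and nonnegative, and $U(0)>0$. Moreover, $\EE\int U=\big(\int(\EE G_{\ell-1})^2\big)^n$ is finite by (\ref{EG}). This gives the first assumption.

For the third, fix $\epsilon$. Given $x$, choose $i$ with $|x_i|=|x|$. Expanding the other differences, we write $F_{\epsilon,b}(x)$ as a sum of $4^{n-1}$ terms
\begin{align*}
\pm\Delta_{\epsilon u_{2i-1}(x)}\Delta_{\epsilon u_{2i}(x)}[\phi]\Big(\lambda\epsilon\sum_jZ_{\ell-1}(x_j)+c\Big),
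\end{align*}
where $|c|\le|b|+2n$ and $c$ does not depend on $\lambda$. In particular $|F_{\epsilon,b}|\le4^{n-1}$. Since $\sum_jZ_{\ell-1}(x_j)\ge|x|-C$, Lemma \ref{average} and (\ref{EG}) give, for large $|x|$ and all $b\in J$,
\begin{align*}
\EE|F_{\epsilon,b}(x)|\le4^{n-1}\big(\EE G_{\ell-1}(x_i)\big)^2\omega(\epsilon|x|/2)\le4^{n-1}\omega(\epsilon|x|/2)^{2^\ell-1}.
\end{align*}
By (\ref{omegaint}) with $q=2^\ell-1$, we get $\EE\int_J\|F_{\epsilon,b}\|_{L^1}db<\infty$. The uniform bound on $F_{\epsilon,b}$ gives $\|F_{\epsilon,b}\|_{L^p}\le C(1+\|F_{\epsilon,b}\|_{L^1})$. So the third assumption holds almost surely for all of the countably many $\epsilon$.
\end{proof}

\section{Inexpressivity}
In this section, we prove that Corollary \ref{uppersigmoid} is optimal, and that Theorem \ref{upperconvex} is optimal for $p=1$. We need an activation function for which no choice of weights produces substantially better cancellation than the constructions above. That perturbed or generic activation functions exclude exact cancellations is known from work on identifiability \cite{VB}, \cite{Kohn}. Here approximate cancellations must be excluded too, with the correct exponent.

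\subsection{The inexpressivity of random activation functions}
Fix $s\ge1$ and $a>0$, and put
\begin{align*}
w(t)=(2+t^2)^{-a/2}\big(\log(2+t^2)\big)^{-2}.
\end{align*}
Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. Let $\xi=(\xi_{j,m})_{j\ge0,m\in\ZZ}$ be independent and uniform on $[-1,1]$, and define
\begin{align*}
X=\sum_{j\ge0}X_j,\qquad X_j(t)=(j+1)^{-2}2^{-js}\sum_{m\in\ZZ}\xi_{j,m}\,w(2^{-j}m)\,\chi(2^jt-m).
\end{align*}
At each $t$ at most two terms of $X_j$ are nonzero, and for these $w(2^{-j}m)\le Cw(t)$. Hence $|X_j^{(r)}|\le C_r(j+1)^{-2}2^{j(r-s)}w$ for every $r\ge0$. Summing over $j$, every realization satisfies
\begin{align}\label{Xbound}
X\in C^r\quad\text{and}\quad|X^{(r)}|\le Cw\qquad\text{for all integers }0\le r\le s.
\end{align}
It is also $s$-smooth, since for $s=k+\alpha$ we have
\begin{align*}
|X_j^{(k)}(t)-X_j^{(k)}(t')|\le C(j+1)^{-2}2^{-j\alpha}\min\{1,2^j|t-t'|\}\le C(j+1)^{-2}|t-t'|^\alpha.
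\end{align*}

\begin{theorem}\label{random}
Let $\phi_0$ be Lipschitz, $\eta>0$, and $\phi=\phi_0+\eta X$. Almost surely, the following hold simultaneously for all $n,\ell\ge1$ and all $p$.
\begin{enumerate}
\item If $pa(1+s+\cdots+s^{\ell-1})<n$, then $\cT_n^\ell(\phi)\cap L^p(\RR^n)=\{0\}$.
\item If $\phi_0$ is bounded and $pas^{\ell-1}<n$, then $\cS_n^\ell(\phi)\cap L^p(\RR^n)=\{0\}$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this subsection. All neurons use the same $\phi$, so the points at which $\phi$ is evaluated depend on $\phi$. We deal with this by the principle of deferred decisions from the analysis of randomized algorithms: the value of $\phi$ at a point away from all earlier points is still unpredictable.

\begin{lemma}\label{fresh}
Let $Y$ be a random vector independent of $\xi$. Let $t_1,\ldots,t_i$ be random numbers such that each $t_r$ is a Borel function of $Y,\phi(t_1),\ldots,\phi(t_{r-1})$. Let a random number $\zeta$ and the indicator of an event $E$ be Borel functions of $Y,\phi(t_1),\ldots,\phi(t_{i-1})$. Suppose that on $E$ we have $|t_i|\le T$ and $|t_i-t_r|\ge h$ for all $r<i$, where $T\ge1$ and $0<h\le1$ are constants. Then for every $\tau>0$,
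\begin{align*}
\PP\big(E\cap\{|\phi(t_i)-\zeta|<\tau\}\big)\le C\tau\,h^{-s}T^a\log^2(2/h)\log^2(2T)\,\PP(E),
\end{align*}
where $C$ depends only on $s,a,\eta$.
\end{lemma}
\begin{proof}
Let $j$ be the least integer with $2^jh\ge2$. Split $E$ into the events $E_m=E\cap\{-\frac12\le2^jt_i-m<\frac12\}$, $m\in\ZZ$. On $E_m$ we have $\chi(2^jt_i-m)=1$, and $\chi(2^jt_r-m)=0$ for all $r<i$.

Take an outcome in $E_m$ and change $\xi_{j,m}$, keeping $Y$ and all other coefficients fixed. By induction on $r$, none of $t_1,\phi(t_1),\ldots,t_{i-1},\phi(t_{i-1}),t_i$ changes. So the outcome stays in $E_m$, and $\zeta$ does not change. On the other hand, $\phi(t_i)$ is an affine function of $\xi_{j,m}$ with slope at least
\begin{align*}
A=\eta(j+1)^{-2}2^{-js}w(T+1).
\end{align*}
Integrating over $\xi_{j,m}$ first, we get $\PP(E_m\cap\{|\phi(t_i)-\zeta|<\tau\})\le(\tau/A)\,\PP(E_m)$. It remains to sum over $m$ and use $2^j<4/h$.
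\end{proof}

We write a network with $\ell$ hidden layers, skip connections allowed, as
\begin{align}\label{net}
y^0=x,\qquad z^k=b^k+\sum_{r<k}W^{k,r}y^r\quad(1\le k\le\ell+1),\qquad y^k=\phi(z^k)\quad(1\le k\le\ell),
\end{align}
with $\phi$ applied coordinatewise. Layer $\ell+1$ has a single neuron. The output is $F_\theta(x)=z^{\ell+1}$, where $\theta$ is the vector of all weights and biases. We call the network \emph{reduced} if, for $1\le k\le\ell+1$, every neuron of layer $k$ has a nonzero weight on layer $k-1$, and no two neurons of layer $k$ have the same incoming weights and bias.

\begin{lemma}\label{reduced}
Every nonaffine $F\in\cT_n^\ell(\phi)$ is the output of a reduced network with at least one and at most $\ell$ hidden layers. If $F\in\cS^\ell_n(\phi)$, this network can be chosen so that
\begin{align}\label{noinput}
W^{k,0}=0\quad\text{for all }k\ge2.
\end{align}
\end{lemma}
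\begin{proof}
Start from a network with $\ell$ hidden layers and output $F$, without skip connections if $F\in\cS_n^\ell(\phi)$. Apply the following steps as long as possible, allowing layers to become empty. Merge two identical neurons of a layer. Absorb a neuron of the first hidden layer with zero weights into later biases. Move a hidden neuron of layer $k\ge2$ with no nonzero weight on layer $k-1$ down to layer $k-1$. Delete the last hidden layer if the output has no nonzero weight on it. Each step preserves $F$ and (\ref{noinput}), and lowers the sum of the layer numbers of all neurons, the output included. So the process stops, at a reduced network. A hidden layer remains because $F$ is not affine.
\end{proof}

We treat both parts of Theorem \ref{random} together. For the first part, put $\kappa=1$. For the second, put $\kappa=0$, assume that $\phi_0$ is bounded, and consider only networks that satisfy (\ref{noinput}). The exponents in the theorem are then given by the nondecreasing sequence
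\begin{align*}
e_1=a,\qquad e_{k+1}=se_k+\kappa a.
\end{align*}
Fix $n$, $\ell$, the widths of the layers, and an integer $M\ge1$. Let $D$ be the number of parameters. Let $\Theta$ be the set of reduced $\theta\in[-M,M]^D$ such that any two of the numbers $0,\theta_1,\ldots,\theta_D$ are either equal or at least $1/M$ apart. Every reduced network belongs to one of these countably many sets.

\begin{proposition}\label{decay}
Let $\beta>e_\ell$. Almost surely, for all sufficiently large $R\in\{2,4,8,\ldots\}$, every $\theta\in\Theta$ satisfies $|F_\theta|\ge\frac12R^{-\beta}$ on at least half of the cube $Q_R=[-R,R]^n$.
\end{proposition}
\begin{proof}
Constants below do not depend on $R$, $\theta$ or $\xi$. Put $\kappa_1=1$, and $\kappa_k=\kappa$ for $k\ge2$. By (\ref{Xbound}), $|\phi(0)|$ and the Lipschitz constant of $\phi$ are at most $C$, and so is $\sup|\phi|$ if $\kappa=0$. Induction on the layers gives, for $x\in Q_R$ and $\theta,\theta'\in\Theta$,
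\begin{align}\label{apriori}
|z^k|\le CR^{\kappa_k},\qquad|F_\theta(x)-F_{\theta'}(x)|\le CR\,|\theta-\theta'|.
\end{align}
For $\gamma>0$, define
\begin{align}\label{scales}
\beta_1=\gamma,\qquad\beta_{k+1}=s\beta_k+\kappa_ka+2\gamma,\qquad h_k=R^{-\beta_k}.
\end{align}
Since $\beta_{\ell+1}\to e_\ell$ as $\gamma\to0$, we can fix $\gamma$ with $\beta_{\ell+1}\le\beta$. For large $R$ we have $1/M>h_1>\cdots>h_{\ell+1}$.

\emph{Step 1: one network at several random points.}
Fix $\theta\in\Theta$ and an integer $N$, on which constants may now depend. Let $Y=(x^{(1)},\ldots,x^{(N)})$ consist of independent uniform points of $Q_R$, independent of $\xi$. Let $B_\nu$ be the event that $|F_\theta|<h_{\ell+1}$ at each of the first $\nu$ points, so that $B_0$ is the sure event. We claim that
\begin{align}\label{claim}
\PP(B_\nu)\le CR^{-\gamma}\,\PP(B_{\nu-1}),\qquad1\le\nu\le N.
\end{align}

Let $y^k,z^k$ denote the vectors (\ref{net}) at the input $x^{(\nu)}$. Let $\Lambda_k$ be the list consisting of $0$, the arguments of $\phi$ in all hidden neurons at the inputs $x^{(1)},\ldots,x^{(\nu-1)}$, and the coordinates of $z^1,\ldots,z^{k-1}$. Let $A_k$ be the event that the coordinates of $z^k$ are at distance at least $h_k$ from one another and from every member of $\Lambda_k$. Because $0\in\Lambda_{\ell+1}$, the events $B_\nu$ and $A_{\ell+1}$ are disjoint. So it suffices to prove, for $0\le k\le\ell$, that
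\begin{align}\label{step}
\PP\big((B_{\nu-1}\cap A_1\cap\cdots\cap A_k)\setminus A_{k+1}\big)\le CR^{-\gamma}\,\PP(B_{\nu-1}).
\end{align}

If $A_{k+1}$ fails, then one of at most $C$ inequalities of the form
\begin{align}\label{collision}
\Big|\sum_{r=0}^k\langle v^r,y^r\rangle-c\Big|<h_{k+1}
\end{align}
holds. Here the vectors $v^r$ are nonrandom, and their nonzero coordinates have absolute value at least $1/M$. The inequalities are of two kinds.
\begin{enumerate}
\item[(a)] A coordinate of $z^{k+1}$ is compared with a member of $\Lambda_{k+1}$. Then $v^k\ne0$, because the network is reduced, and $c$ is that member minus a bias.
\item[(b)] Two coordinates of $z^{k+1}$ are compared. Then $c$ is a difference of biases. If all $v^r$ vanish, then $|c|\ge1/M$, because the network is reduced. In that case (\ref{collision}) is impossible, and we discard it.
\end{enumerate}
Fix one of the remaining inequalities. Let $r$ be the largest index with $v^r\ne0$, and choose $i$ with $v_i^r\ne0$. Dividing (\ref{collision}) by $|v^r_i|$ and using $h_{k+1}\le h_{r+1}$, we obtain
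\begin{align}\label{solved}
|y_i^r-\zeta|<Mh_{r+1}.
\end{align}
For both kinds, $\zeta$ is determined by the computations at the first $\nu-1$ points, by $y^0,\ldots,y^{r-1}$, and by the coordinates of $y^r$ other than $y^r_i$. For kind (a) this uses that $r=k$, and that $z^1,\ldots,z^k$ are determined by $y^0,\ldots,y^{k-1}$.

Suppose $r=0$. Then $y_i^0$ is uniform on $[-R,R]$ and independent of the pair $(I_{B_{\nu-1}},\zeta)$. So $B_{\nu-1}$ and (\ref{solved}) hold together with probability at most $(Mh_1/R)\PP(B_{\nu-1})\le MR^{-\gamma}\PP(B_{\nu-1})$.

Suppose $r\ge1$, so that $y_i^r=\phi(z_i^r)$. List the arguments of $\phi$ at the first $\nu-1$ points, layer by layer, and then the coordinates of $z^1,\ldots,z^r$, with $z_i^r$ last. Each entry is a Borel function of $Y$ and of the values of $\phi$ at earlier entries. The event $E=B_{\nu-1}\cap A_r$ and the number $\zeta$ are determined by $Y$ and the values of $\phi$ at all entries but the last. On $E$, the last entry is at distance at least $h_r$ from all others. Hence Lemma \ref{fresh} applies with $h=h_r$, $T=CR^{\kappa_r}$ and $\tau=Mh_{r+1}$. By (\ref{scales}), $E$ and (\ref{solved}) hold together with probability at most
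\begin{align*}
CR^{-\beta_{r+1}+s\beta_r+\kappa_ra}(\log R)^4\,\PP(E)=CR^{-2\gamma}(\log R)^4\,\PP(E)\le CR^{-\gamma}\,\PP(B_{\nu-1}).
\end{align*}
Summing over the inequalities proves (\ref{step}), and therefore (\ref{claim}).

\emph{Step 2: all networks at once.}
Let $\pi_\theta$ be the proportion of $Q_R$ on which $|F_\theta|<h_{\ell+1}$. It is a function of $\xi$, and $\EE\pi_\theta^N=\PP(B_N)$. By (\ref{claim}) and the Markov inequality, for every $N$,
\begin{align}\label{markov}
\PP(\pi_\theta\ge1/2)\le C_NR^{-\gamma N}.
\end{align}
By (\ref{apriori}), $\Theta$ has a nonrandom subset $\Theta_R$ with at most $CR^{(1+\beta)D}$ elements such that each $F_\theta$, $\theta\in\Theta$, is uniformly within $\frac12R^{-\beta}$ on $Q_R$ of some $F_{\theta'}$, $\theta'\in\Theta_R$. Choose $N$ with $\gamma N\ge(1+\beta)D+1$. By (\ref{markov}), outside an event of probability at most $C/R$ we have $\pi_{\theta'}<1/2$ for all $\theta'\in\Theta_R$. Then every $\theta\in\Theta$ satisfies $|F_\theta|\ge h_{\ell+1}-\frac12R^{-\beta}\ge\frac12R^{-\beta}$ on at least half of $Q_R$. The Borel--Cantelli lemma finishes the proof.
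\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Almost surely, the conclusion of Proposition \ref{decay} holds for all of the countably many sets $\Theta$ and all admissible rational $\beta$. Fix such an outcome. Suppose $pe_\ell<n$, and choose a rational $\beta$ with $e_\ell<\beta<n/p$. Let $F$ be a nonzero member of $\cT^\ell_n(\phi)$ if $\kappa=1$, or of $\cS_n^\ell(\phi)$ if $\kappa=0$. If $F$ is affine, it is not in $L^p(\RR^n)$. Otherwise, by Lemma \ref{reduced}, it is the output of a reduced network with $\ell'\le\ell$ hidden layers, and $\beta>e_{\ell'}$. So for arbitrarily large $R$,
\begin{align*}
\int_{\RR^n}|F|^p\ge\tfrac12(2R)^n\big(\tfrac12R^{-\beta}\big)^p .
\end{align*}
The right side tends to infinity with $R$.
\end{proof}

\subsection{The inexpressivity of sigmoid and rectifier networks}
The case of one hidden layer is known \cite{WQ}, \cite[Section 7]{Pinkus}. We include a short proof by the difference argument that \cite{Nuland} uses for functions vanishing at infinity.

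\begin{lemma}\label{shallow}
If $n\ge2$ and $\phi$ is continuous, then $\cS_n^1(\phi)\cap L^p(\RR^n)=\{0\}$.
\end{lemma}
\begin{proof}
Each term of $F\in\cS^1_n(\phi)$ is invariant under translation by some vector $v_j\ne0$. So $F$ is annihilated by the product of the commuting operators $f\mapsto f(\cdot+v_j)-f$. Each of them is injective on $L^p(\RR^n)$, since a periodic function in $L^p(\RR^n)$ is zero.
\end{proof}

We can now prove the two main theorems. We write $\overline w=w/\int_\RR w$.

\begin{theorem}\label{mainsigmoid}
Let $s\ge1$. For $n\ge2$, $\ell\ge1$ and $1\le p<\infty$, the space $\cS^\ell_n(\phi)$ is a universal approximator in $L^p(\RR^n)$ for every $s$-smooth monotone sigmoid $\phi$ if and only if
\begin{align}\label{condsigmoid}
\ell\ge2\quad\text{and}\quad ps^{\ell-1}\ge n.
\end{align}
Moreover, there is an $s$-smooth sigmoid $\sigma_s\in C^{\lfloor s\rfloor}$ with $\sigma_s'>0$ such that $\cS^\ell_n(\sigma_s)\cap L^p(\RR^n)=\{0\}$ for all $n\ge2$, $\ell$ and $p$ that violate (\ref{condsigmoid}). It can be taken arbitrarily close to the logistic function in the uniform norm.
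\end{theorem}
\begin{proof}
By Corollary \ref{uppersigmoid}, we only need to construct $\sigma_s$. Take $a=1$, for which $w$ is integrable. For $0<\delta<1$, let
\begin{align*}
\phi_0(t)=\frac{1-\delta}{1+e^{-t}}+\delta\int_{-\infty}^t\overline w .
\end{align*}
This function is bounded and Lipschitz. By (\ref{Xbound}), $\phi=\phi_0+\eta X$ has limits $0$ and $1$, and $\phi'\ge\delta\overline w-C\eta w>0$ for small $\eta$. It is $s$-smooth, of class $C^{\lfloor s\rfloor}$, and within $\delta+C\eta$ of the logistic function. Let $\sigma_s$ be a realization for which both parts of Theorem \ref{random} hold. The second part covers $ps^{\ell-1}<n$, and Lemma \ref{shallow} covers $\ell=1$.
\end{proof}

\begin{theorem}\label{mainrectifier}
For $n\ge2$ and $\ell\ge1$, the space $\cS^\ell_n(\phi)$ is a universal approximator in $L^1(\RR^n)$ for every convex rectifier $\phi$ if and only if
\begin{align}\label{condrectifier}
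\ell\ge2\quad\text{and}\quad2^{\ell+1}-2\ge n.
\end{align}
Moreover, there is a strictly convex $C^2$ rectifier $\phi$ such that $\cS^\ell_n(\phi)\cap L^1(\RR^n)=\{0\}$ for all $n\ge2$ and $\ell$ that violate (\ref{condrectifier}), and $\cT^\ell_n(\phi)\cap L^p(\RR^n)=\{0\}$ whenever $p(2^{\ell+1}-2)<n$. It can be taken arbitrarily close to \textup{Softplus} in the uniform norm.
\end{theorem}
\begin{proof}
By Theorem \ref{upperconvex}, we only need to construct the example. Take $a=s=2$. Then $\overline w$ is an even probability density with a finite first moment, so
\begin{align*}
(\ReLU*\,\overline w)(t)-\ReLU(t)=\int_\RR\ReLU(y-|t|)\,\overline w(y)\,dy\to0\qquad(t\to\pm\infty).
\end{align*}
Hence $\phi_0=(1-\delta)\,\textup{Softplus}+\delta\,(\ReLU*\,\overline w)$ is a smooth convex rectifier with $\phi_0''\ge\delta\overline w$. By (\ref{Xbound}), for small $\eta$ the function $\phi=\phi_0+\eta X$ is a $C^2$ convex rectifier with $\phi''>0$, within $C(\delta+\eta)$ of Softplus. Since $a(1+s+\cdots+s^{\ell-1})=2^{\ell+1}-2$, the first part of Theorem \ref{random} and Lemma \ref{shallow} give the result.
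\end{proof}

\subsection{Benefit of depth}
Wang and Qu \cite{WQ} present the passage from the zero space to a dense space as a benefit of the second hidden layer. By Theorem \ref{mainsigmoid}, any later layer can bring the same benefit, even in a fixed space such as $L^1(\RR^2)$ or $L^2(\RR^3)$.

\begin{corollary}\label{hierarchy}
Let $1\le p<n$ and $L\in\{2,3,\ldots\}\cup\{\infty\}$. There is a strictly increasing $C^1$ sigmoid $\phi$ such that $\cS_n^\ell(\phi)\cap L^p(\RR^n)$ is $\{0\}$ for every $\ell<L$ and is dense in $L^p(\RR^n)$ for every $\ell\ge L$.
\end{corollary}
\begin{proof}
Take $\phi=\sigma_s$, with $s=(n/p)^{1/(L-1)}$ if $L<\infty$, and with $s=1$ if $L=\infty$.
\end{proof}

A single activation function can also exhibit every level as the dimension grows.

\begin{example}
For the rectifier of Theorem \ref{mainrectifier}, the jump in $L^1(\RR^n)$ occurs at the second hidden layer for $2\le n\le6$, at the third for $7\le n\le14$, at the fourth for $15\le n\le30$, and so on. The rescaled functions $\epsilon\phi(t/\epsilon)$ generate the same spaces and converge uniformly to \textup{ReLU} as $\epsilon\to0$. For \textup{ReLU} itself the jump is always at the second hidden layer.
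\end{example}

\section{Networks with skip connections}
No ordinary network with activation function $\sigma_1$ is a nonzero integrable function on the plane. In this section, we show that skip connections restore universality for every monotone sigmoid, continuous or not, and that the depth required is linear in the dimension.

\begin{theorem}\label{mainskip}
For $n,\ell\ge1$, the space $\cT^\ell_n(\phi)$ is a universal approximator in $L^1(\RR^n)$ for every monotone sigmoid $\phi$ if and only if $\ell\ge n$. More precisely, if $\ell\ge n$ then it is a universal approximator in every $L^p(\RR^n)$, and if $p\ell<n$ then $\cT^\ell_n(\sigma_1)\cap L^p(\RR^n)=\{0\}$.
\end{theorem}
\begin{proof}
Let $\phi$ be a monotone sigmoid. Put $G_0=1$ and
\begin{align*}
G_k(x_1,\ldots,x_k)=\phi\big(x_k+G_{k-1}(x_1,\ldots,x_{k-1})\big)-\phi(x_k).
\end{align*}
By (\ref{unit}), $0\le G_k\le1$ and $\int_\RR G_k\,dx_k=G_{k-1}$. So $G_n$ is bounded and has integral $1$ over $\RR^n$. It lies in $\cT^n_n(\phi)$, hence in $\cT^\ell_n(\phi)$ for all $\ell\ge n$, and Lemma \ref{dilates} gives universality. The last assertion is the first part of Theorem \ref{random} with $a=s=1$.
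\end{proof}

Theorem \ref{mainsigmoid} is exact for every $p$. For $p>1$, the upper and lower bounds for convex rectifiers and for skip connections no longer meet in general, and we have not determined those two thresholds.

\end{document}
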